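# Sharp horizon exponents for data-driven safety verification of stochastic systems with Lipschitz transition laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many sampled transitions are needed to certify that an unknown stochastic system on a bounded subset of $\mathbb R^n$ fails within $H$ steps with probability at most $\rho$. The scenario method of Salamati, Lavaei, Soudjani and Zamani prescribes a number of order $H^{n+2}/\beta$ for confidence $1-\beta$, when its other parameters are fixed. We lower the exponent and make the dependence on $1/\beta$ logarithmic. Suppose that states are sampled uniformly from a box and that a Lipschitz constant of the transition law is known. If this constant refers to the Wasserstein distance, and a Lipschitz barrier certificate proves the bound $\rho-\varepsilon$, then $O(\rho H^{n+1}\varepsilon^{-n-2}\ln\frac{H}{\varepsilon\beta})$ transitions suffice. If it refers to the Hellinger distance, as with additive Gaussian noise, and the true failure probability is at most $\rho-\varepsilon$, then $O((\rho H/\varepsilon^2)^{n/2+1}\ln\frac{H}{\varepsilon\beta})$ transitions suffice. For non-adaptive sampling and under explicit nondegeneracy conditions, the first bound is optimal up to a constant and the second up to a logarithm. We also treat controller synthesis and fixed polynomial templates.

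## 1 Introduction

Safety requirements for stochastic systems are often stated as a bound on the probability of entering an unsafe set during a finite horizon. A barrier certificate proves such a bound through an inequality on a single transition [2, 3, 4]. When the model is unknown, this inequality must be checked from data. Any error in the check is paid at every time step, so long horizons call for very large datasets.

**Related Literature.** The closest work is by Salamati, Lavaei, Soudjani and Zamani [1], who build on the scenario bounds of [5]. They draw $N$ states, simulate $\hat N$ successors of each, and solve a convex program over polynomials with $Q$ coefficients. Their main theorem assumes Lipschitz constraints and a variance bound $\hat M$. It uses a statistical margin of order $(\hat M/(\beta\hat N))^{1/2}$ and, for uniform sampling, a spatial margin of order $((Q+\ln\frac1\beta)/N)^{1/n}$. Normalize the certificate so that its unsafe threshold is one. Both margins are multiplied by $H$ in the final bound, so keeping their total below $\varepsilon$ takes

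$$N\hat N\asymp\Big(Q+\ln\frac1\beta\Big)\frac{\hat M}{\beta}\Big(\frac H\varepsilon\Big)^{n+2}\tag{1}$$

transitions. Wait-and-judge and repetitive variants [6, 7] refine the scenario step and retain Chebyshev's inequality for the expectation; see [8] for a recent survey. Wu, Wagner, Ong and Xue [9] point out that applying this inequality to a data-dependent certificate needs further justification. Their own guarantees concern a known transition map. Other approaches assume a reproducing kernel structure [10], or give asymptotic guarantees for smooth transition densities [11].

For finite Markov models, total-variance arguments show that the number of samples per state need only be linear in the horizon, up to logarithms [12, 13]. Classical abstractions of systems with Lipschitz densities have error of order $Hr$ for cells of diameter $r$ [14]. Together these results suggest the exponent $n+1$ for such systems. They do not cover Lipschitz dynamics with arbitrary noise, whose reachability probabilities can be discontinuous.

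**Contributions.** Our approach is to pass every certificate through the concave map $z\mapsto z+\theta z(1-z)$. This multiplies the certified risk by at most $1+\theta$, once for the whole horizon. In return, each step gains a slack proportional to the conditional variance. The slack absorbs the leading sampling error, and for Hellinger-Lipschitz laws it also absorbs the leading discretization error. With $\Lambda=\ln\frac H{\varepsilon\beta}$ and uniform sampling on a box, we obtain the following orders.

| Result | Regularity assumed | Succeeds when the bound $\rho-\varepsilon$ | Transitions |
|---|---|---|---|
| Theorem 3, case (I) | Wasserstein-Lipschitz law | has an $\ell$-Lipschitz certificate | $\rho H^{n+1}\varepsilon^{-n-2}\Lambda$ |
| Theorem 3, case (II) | Hellinger-Lipschitz law | is true | $(\rho H/\varepsilon^2)^{n/2+1}\Lambda$ |
| Theorem 5 | Lipschitz constraints as in [1], bounded template | has a Lipschitz certificate whose transform lies in the template | $Q\rho H^{n+1}\varepsilon^{-n-2}$, up to logarithms |

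All three results use one successor per sampled state and need no separate variance bound. For $\varepsilon\asymp\rho$, the factor $(H/\rho)^{n+2}$ in (1) becomes $(H/\rho)^{n+1}$ in case (I). In case (II) it becomes its own square root.

Theorem 6 gives lower bounds for every test based on non-adaptive samples, whether or not it uses barriers. They match the first row up to a constant and the second up to a logarithm. They require a full-dimensional initial set separated from the unsafe set and, in case (I), Lipschitz constants that are not too small. Theorem 4 constructs a controller together with a valid certificate.

The hypotheses of the first two rows concern the whole transition law, so they are stronger than the template-level hypothesis of [1]. The third row keeps that hypothesis. Our comparison treats $\hat M$ as fixed, and (1) can be smaller for nearly deterministic systems. The improvements concern orders of growth, and the constants are not optimized.

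We borrow several ideas. Comparing an empirical recursion with a deterministic value function is standard in reinforcement learning [15]. Variance-dependent Hellinger inequalities are used for horizon-free learning in [16]. The leave-one-out argument of Section 5 is adapted from [17, 18], and variance penalization comes from [19]. The lower bounds use standard testing arguments [20].

**Outline.** Section 2 states the problem, and Section 3 introduces the scenario program. Section 4 proves the main guarantee. Sections 5 and 6 treat synthesis and fixed templates. Section 7 proves the lower bounds, and Section 8 concludes.

## 2 Preliminaries and Problem Statement

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $z_+=\max\{z,0\}$, and $\mathbb 1_A$ for the indicator of $A$. The Hellinger distance between laws with densities $p,q$ relative to a common measure is $\mathsf d=(\int(\sqrt p-\sqrt q)^2)^{1/2}$. All sets and functions are Borel. The class $\mathcal F_\ell$ consists of the $\ell$-Lipschitz functions from the state set to $[0,1]$, and $\mathcal F_\infty$ of all functions from the state set to $[0,1]$.

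### 2.2 System Definition

The system is
$$x(t+1)=f(x(t),w(t)),$$
where the state lies in a bounded set $X\subset\mathbb R^n$ and the $w(t)$ are i.i.d. Neither $f$ nor the law of $w$ is known. Let $P(x,\cdot)$ be the law of $f(x,w)$, and put
$$Ph(x)=\mathbb E\,h(f(x,w)),\qquad \sigma_h^2(x)=\operatorname{Var}h(f(x,w)).$$

A *transition* is a pair $(x,y)$ with $y\sim P(x,\cdot)$. A dataset is *non-adaptive* if the joint law of its states does not depend on the system and its successors are independent given these states. This includes i.i.d. transitions and the repeated independent simulations of [1].

### 2.3 Safety and Barrier Certificates

Fix nonempty initial and unsafe sets $X_{in},X_u\subset X$ and a horizon $H\ge1$. The probability $\pi_s(x)$ of reaching $X_u$ within $s$ steps satisfies $\pi_0=\mathbb 1_{X_u}$ and $\pi_s=\max\{\mathbb 1_{X_u},P\pi_{s-1}\}$. The *risk* is $\mathcal R=\sup_{X_{in}}\pi_H$.

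**Definition 1.** A *barrier certificate* with constants $\gamma,c\ge0$ is a function $B:X\to[0,\infty)$ such that
$$B\le\gamma\text{ on }X_{in},\qquad B\ge1\text{ on }X_u,\qquad PB\le B+c\text{ on }X.$$
A *barrier sequence* of level $\gamma$ consists of $B_0,\dots,B_H\in\mathcal F_\infty$ such that
$$B_H\le\gamma\text{ on }X_{in},\qquad B_s=1\text{ on }X_u,\qquad PB_{s-1}\le B_s\text{ on }X.$$

By induction, a barrier sequence satisfies $\pi_s\le B_s$, so $\mathcal R\le\gamma$. A certificate gives the sequence $\min\{1,B+cs\}$, and hence the classical bound $\mathcal R\le\gamma+cH$. The certificates of [1] take this form after division by their threshold $\lambda$.

Let $\rho^*_\ell$ be the least level of a barrier sequence in $\mathcal F_\ell$. For finite $\ell$ it is attained by the pointwise infimum of all such sequences. It is at most $\gamma+cH$ for every $\ell$-Lipschitz certificate, polynomial or not. Taking $B_s=\pi_s$ shows that $\rho^*_\infty=\mathcal R$.

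### 2.4 Problem Statement

**Problem 1.** Let $0<\varepsilon\le\rho\le1$ and $0<\beta\le\frac14$. Using as few transitions as possible, design a test that accepts

- with probability at most $\beta$ if $\mathcal R>\rho$, and
- with probability at least $1-2\beta$ if $\rho^*_\ell\le\rho-\varepsilon$.

The first requirement is the safety guarantee. The second ensures that the data suffice to obtain it.

## 3 Data-driven Safety Verification

We work under either of two regularity conditions.

**Assumption 1.** For a known $L>0$, one of the following holds.

- **(I)** For every Lipschitz $h:X\to\mathbb R$, one has $\operatorname{Lip}(Ph)\le L\operatorname{Lip}(h)$.
- **(II)** For all $x,x'\in X$, one has $\mathsf d(P(x,\cdot),P(x',\cdot))\le L\|x-x'\|$.

Condition (I) is the dual form of Lipschitz continuity in the Wasserstein distance. In case (I) we fix any $\ell\in(0,\infty)$, and in case (II) we set $\ell=\infty$. In both cases let $\mathcal F=\mathcal F_{3\ell/2}$.

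**Remark 1.** Condition (I) holds whenever $\mathbb E\|f(x,w)-f(x',w)\|\le L\|x-x'\|$. For example, let $f(x,w)=\Pi(f_a(x)+w)$, where $f_a$ is $L_a$-Lipschitz and $\Pi$ projects onto a compact convex $X$. Then (I) holds with $L=L_a$ for every noise law. If $w$ is Gaussian with covariance $\Sigma\succeq\sigma^2I$, then (II) holds with $L=L_a/(2\sigma)$. Indeed, a shift by $v$ gives $\mathsf d^2=2(1-e^{-v^\top\Sigma^{-1}v/8})\le\|v\|^2/(4\sigma^2)$, and applying $\Pi$ cannot increase $\mathsf d$.

Partition $X$ into nonempty cells $C_1,\dots,C_k$ of diameter at most $r$. Suppose that each cell has $m$ transitions $(x_{ij},y_{ij})$, $j=1,\dots,m$. For now the states $x_{ij}\in C_i$ are fixed and may coincide, and all successors are independent. Put $\hat P_ih=\frac1m\sum_jh(y_{ij})$ and consider the scenario convex program

$$\text{SCP}:\quad\begin{cases}\min\ \gamma\quad\text{over }B_0,\dots,B_H\in\mathcal F,\\ B_s=1\text{ on }X_u,\qquad B_H\le\gamma\text{ on }X_{in},\\ \hat P_iB_{s-1}\le\inf_{C_i}B_s\qquad(1\le i\le k,\ 1\le s\le H).\end{cases}$$

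Denote its optimal value by $\hat\gamma$.

The program has an explicit solution. Define functions $b$ and $d_i$ by

$$\begin{aligned}\text{(I):}&\quad b(x)=\big(1-\tfrac32\ell\operatorname{dist}(x,X_u)\big)_+,&&d_i(x)=\tfrac32\ell\operatorname{dist}(x,C_i),\\ \text{(II):}&\quad b=\mathbb 1_{X_u},&&d_i=1-\mathbb 1_{C_i}.\end{aligned}$$

For $v\in[0,1]^k$, let
$$\mathsf Ev=\max\{b,\ v_1-d_1,\dots,v_k-d_k\}.$$
This function lies in $\mathcal F$, equals one on $X_u$, and is at least $v_i$ on $C_i$. The map $\mathsf E$ is monotone and nonexpansive in the supremum norm. Moreover, every $B\in\mathcal F$ that equals one on $X_u$ satisfies

$$B\ge b,\qquad B\ge\inf_{C_i}B-d_i\quad\text{for all }i.\tag{2}$$

Hence the recursion

$$\hat B_0=b,\qquad \hat B_s=\mathsf E\big(\hat P_1\hat B_{s-1},\dots,\hat P_k\hat B_{s-1}\big)\tag{3}$$

gives the pointwise least feasible sequence, and $\hat\gamma=\sup_{X_{in}}\hat B_H$.

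To relate the SCP to the system, fix $\theta\in(0,\frac12]$ and define
$$\phi(z)=z+\theta z(1-z),\qquad Mh(x)=Ph(x)-\tfrac\theta3\sigma_h^2(x).$$
The map $\phi$ is an increasing bijection of $[0,1]$ with $z\le\phi(z)\le(1+\theta)z$. For $z,z'\in[0,1]$ and $\eta\ge0$,

$$z\le z'+\eta\quad\Longrightarrow\quad\phi(z)\le\phi(z')+(1+\theta)\eta.\tag{4}$$

In particular, $\phi(h)\in\mathcal F$ for $h\in\mathcal F_\ell$. Also $Mh\in[0,1]$ for $h\in\mathcal F_\infty$, since $\sigma_h^2\le Ph$.

The first lemma controls the sampling error.

**Lemma 1.** *Let $h\in\mathcal F_\infty$ and $y\sim P(x,\cdot)$. Then*

$$P\phi(h)(x)+\tfrac\theta2\sigma_h^2(x)\le\phi(Mh(x)),\tag{5}$$

$$\mathbb E\exp\big(\tfrac\theta2[Mh(x)-h(y)]\big)\le1,\tag{6}$$

$$\mathbb E\exp\big(\tfrac\theta3[\phi(h(y))-\phi(Mh(x))]\big)\le1.\tag{7}$$

*Proof.* Write $\sigma^2=\sigma_h^2(x)$. Since $\phi$ is quadratic, $P\phi(h)(x)=\phi(Ph(x))-\theta\sigma^2$. By (4), $\phi(Ph(x))\le\phi(Mh(x))+\frac\theta2\sigma^2$. This gives (5).

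For $|z|\le\frac12$ one has $e^z\le1+z+\frac23z^2$. Thus a centered variable $Y$ with $|Y|\le1$ satisfies $\mathbb Ee^{aY}\le\exp(\frac23a^2\operatorname{Var}Y)$ for $0\le a\le\frac12$.

Taking $Y=Ph(x)-h(y)$ and $a=\theta/2$ gives the bound $e^{\theta^2\sigma^2/6}$, which is (6). Next take $Y=\phi(h(y))-P\phi(h)(x)$ and $a=\theta/3$. Since $\phi$ is $\frac32$-Lipschitz, $\operatorname{Var}Y\le\frac94\sigma^2$, and the bound is again $e^{\theta^2\sigma^2/6}$. Combining it with (5) gives (7). ∎

The second lemma controls the discretization error, which we measure by

$$\omega=\tfrac94\ell Lr\ \text{ in case (I)},\qquad\omega=5L^2r^2/\theta\ \text{ in case (II)}.$$

**Lemma 2.** *Under Assumption 1, if $h\in\mathcal F$ and $\|x-x'\|\le r$, then*

$$P\phi(h)(x)\le\phi(Mh(x'))+\omega,\tag{8}$$

$$Mh(x')\le Ph(x)+\omega.\tag{9}$$

*Proof.* In case (I), both $h$ and $\phi(h)$ are $\frac94\ell$-Lipschitz. Their expectations at $x$ and $x'$ therefore differ by at most $\omega$. Now use (5) and $Mh\le Ph$.

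In case (II), let $p,q$ be densities of $P(x,\cdot)$ and $P(x',\cdot)$. For $g\in\mathcal F_\infty$, integrate $g-Pg(x')$ against
$$p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2.$$
The Cauchy–Schwarz inequality gives
$$|Pg(x)-Pg(x')|\le2\sigma_g(x')Lr+L^2r^2.$$
For $g=\phi(h)$ we have $\sigma_g\le\frac32\sigma_h$, so the right side is at most
$$\tfrac\theta2\sigma_h^2(x')+\big(\tfrac9{2\theta}+1\big)L^2r^2\le\tfrac\theta2\sigma_h^2(x')+\omega.$$
With (5), this proves (8). For $g=h$, the right side is at most $\frac\theta3\sigma_h^2(x')+(\frac3\theta+1)L^2r^2$, which proves (9). ∎

## 4 Safety Guarantee for the Unknown System

We first show that the SCP bounds the risk. The statistical margin is of order $1/(\theta m)$ and does not depend on the number of cells.

**Theorem 1.** *Under Assumption 1, with probability at least $1-\beta$,*

$$\mathcal R\le\hat\rho:=(1+\theta)\hat\gamma+H\Big(\omega+\frac3{\theta m}\ln\frac{2H^2}\beta\Big).\tag{10}$$

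*Proof.* **Step 1: a deterministic comparison sequence.** Define
$$V_0=b,\qquad a_{s,i}=\min_jMV_{s-1}(x_{ij}),\qquad V_s=\mathsf E(a_{s,1},\dots,a_{s,k}).$$
These functions lie in $\mathcal F$ and do not depend on the observed successors. We claim that

$$\pi_s\le\phi(V_s)+s\omega.\tag{11}$$

This is clear for $s=0$, and on $X_u$ for every $s$. For $x\in C_i\setminus X_u$, induction and (8) give
$$\pi_s(x)\le P\phi(V_{s-1})(x)+(s-1)\omega\le\phi(a_{s,i})+s\omega\le\phi(V_s(x))+s\omega.$$

**Step 2: the error of one cell.** Put $\nu=\theta m/2$ and
$$e_i=\max_{1\le s\le H}\big(a_{s,i}-\hat P_iV_{s-1}\big).$$
This variable depends only on the successors observed from cell $i$. Multiplying (6) over $j$ and summing over $s$ gives $\mathbb Ee^{\nu e_i}\le H$.

**Step 3: a walk through the data.** Fix $x_0\in X_{in}$. Let $j_H,\dots,j_1$ be uniform on $\{1,\dots,m\}$, independent of each other and of the data. Start at $\xi_H=x_0$ and let $s$ decrease.

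If $V_s(\xi_s)=b(\xi_s)$, the walk stops. This happens at $s=0$ at the latest. Otherwise, let $i$ be the smallest index with $V_s(\xi_s)=a_{s,i}-d_i(\xi_s)$. We say that the walk *uses* cell $i$, and we set $\xi_{s-1}=y_{ij_s}$.

Let $I$ be the set of cells used, so that $|I|\le H$. Put $Z=\max(\{0\}\cup\{e_i:i\in I\})$ and $D_s=V_s-\hat B_s$. When the walk stops, $D_s(\xi_s)\le0$ by (2). When it uses cell $i$, (2) and feasibility give
$$D_s(\xi_s)\le a_{s,i}-\inf_{C_i}\hat B_s\le e_i+\hat P_iD_{s-1}.$$
For a fixed dataset $\mathcal D$, the last term is the mean of $D_{s-1}(\xi_{s-1})$ over $j_s$. Iterating yields

$$V_H(x_0)-\hat\gamma\le D_H(x_0)\le H\,\mathbb E[Z\mid\mathcal D].\tag{12}$$

**Step 4: concentration.** Until it first uses cell $i$, the walk reads no successor observed from that cell. The event $\{i\in I\}$ is therefore determined by the indices $j_s$ and the data of the other cells. It is independent of $e_i$, so
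$$\mathbb Ee^{\nu Z}\le1+\sum_i\mathbb P(i\in I)\,\mathbb Ee^{\nu e_i}\le1+H^2\le2H^2.$$
By the inequalities of Jensen and Markov, (12) implies that, with probability at least $1-\beta$,
$$V_H(x_0)\le\hat\gamma+\frac H\nu\ln\frac{2H^2}\beta.$$
These events are nested as the deterministic number $V_H(x_0)$ increases. The same statement thus holds with $\sup_{X_{in}}V_H$ on the left. Finally, (11) gives $\mathcal R\le(1+\theta)\sup_{X_{in}}V_H+H\omega$, and $(1+\theta)/\nu\le3/(\theta m)$. ∎

Since $\hat\gamma$ is the optimal value, (10) also holds for the level of every feasible point, however it was selected from the data.

The next theorem shows that $\hat\rho$ is close to the best bound that a barrier sequence in $\mathcal F_\ell$ could prove with full knowledge of the model.

**Theorem 2.** *Let Assumption 1 hold and put $\delta=\frac3{\theta m}\ln\frac{2kH^2}\beta$. With probability at least $1-\beta$,*
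$$\hat\rho\le(1+\theta)^2\rho_\ell^*+4H(\omega+\delta).$$

*Proof.* Let $(B_s^*)$ be a barrier sequence in $\mathcal F_\ell$ of level $\rho^*_\ell$. Apply (7), Markov's inequality, and a union bound over $i$ and $s$. With probability at least $1-\beta$,
$$\hat P_i\phi(B^*_{s-1})\le\frac1m\sum_j\phi\big(MB^*_{s-1}(x_{ij})\big)+\delta\qquad\text{for all }i,s.$$
By (9), $MB^*_{s-1}(x_{ij})\le B_s^*(x)+\omega$ for every $x\in C_i$. By (4), the right side above is then at most $\phi(B_s^*(x))+\frac32\omega+\delta$. Hence
$$B_s=\min\big\{1,\ \phi(B_s^*)+s(\tfrac32\omega+\delta)\big\}$$
is feasible, and $\hat\gamma\le(1+\theta)\rho^*_\ell+H(\frac32\omega+\delta)$. Substitution into (10) gives $\hat\rho\le(1+\theta)^2\rho^*_\ell+H(\frac{13}4\omega+\frac52\delta)$. ∎

We now pass to i.i.d. transitions, under the sampling condition used in [1, 5].

**Assumption 2.** States are drawn from a law $\mu$ on $X$. There is a known positive function $G$ such that $\mu\{y:\|y-x\|<r\}\ge G(r)$ for all $x\in X$ and $r>0$.

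**Algorithm 1 (safety verification).**

1. Set $\theta=\varepsilon/(5\rho)$. Set $r=\varepsilon/(34\ell LH)$ in case (I), and $r=\varepsilon/(20L\sqrt{\rho H})$ in case (II).
2. Choose a maximal subset of $X$ with pairwise distances at least $r/2$. Let $C_1,\dots,C_k$ be its Voronoi cells, with ties broken by index.
3. With $g_0=G(r/4)$, set
$$m=\Big\lceil\frac{225\rho H}{\varepsilon^2}\ln\frac{2H^2}{g_0\beta}\Big\rceil,\qquad N=\Big\lceil\frac{2m}{g_0}\Big\rceil.$$
4. Draw $N$ i.i.d. transitions. Reject if some cell contains fewer than $m$ sampled states. Otherwise keep the first $m$ transitions of each cell.
5. Compute $\hat\rho$ from (3) and (10). Accept if and only if $\hat\rho\le\rho$.

**Theorem 3 (main result).** *Under Assumptions 1 and 2, Algorithm 1 solves Problem 1. If $G(r)\ge a_0\min\{r,1\}^n$ for some $a_0>0$, as for uniform sampling on a box, then*

$$N=O\Big(\frac{\rho H^{n+1}}{\varepsilon^{n+2}}\ln\frac H{\varepsilon\beta}\Big)\ \text{ in case (I)},\qquad N=O\Big(\Big(\frac{\rho H}{\varepsilon^2}\Big)^{\frac n2+1}\ln\frac H{\varepsilon\beta}\Big)\ \text{ in case (II)}.\tag{13}$$

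*The constants depend only on $n,a_0,L$ and, in case (I), on $\ell$.*

*Proof.* By maximality, each point lies within $r/2$ of the center of its cell, so the cells have diameter at most $r$. Each cell contains all points of $X$ at distance less than $r/4$ from its center. Thus $\mu(C_i)\ge g_0$ and $k\le1/g_0$. By Chernoff's bound, Step 4 rejects with probability at most $ke^{-Ng_0/8}\le ke^{-m/4}\le\beta$.

Condition on sampled states for which Step 4 does not reject. Theorems 1 and 2 then apply. If $\mathcal R>\rho$, acceptance contradicts (10), so it has probability at most $\beta$.

Suppose instead that $\rho_\ell^*\le\rho-\varepsilon$. The parameters give $\theta\le\frac15$ and $\omega,\delta\le\varepsilon/(15H)$. With conditional probability at least $1-\beta$,
$$\hat\rho\le\rho-\varepsilon+\tfrac{11}5\theta\rho+\tfrac8{15}\varepsilon=\rho-\tfrac{14}{25}\varepsilon+\tfrac8{15}\varepsilon<\rho.$$
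The algorithm therefore accepts with probability at least $1-2\beta$. Substituting $r$ into Step 3 gives (13). ∎

## 5 Data-driven Controller Synthesis

Consider now $x(t+1)=f(x(t),u(t),w(t))$, with inputs in a bounded set $U\subset\mathbb R^{n_u}$. We impose Assumption 1 with $(x,u)$ as the argument of $P$. Lemmas 1 and 2 hold with the same proofs.

Partition $U$ into sets $U_1,\dots,U_A$ and fix points $u_a\in U_a$. Suppose that every product $C_i\times U_a$ has diameter at most $r$ and contains $m$ fixed state-input pairs $\zeta_{iaj}$. One successor of each pair is observed, all independently. Let $\hat P_{ia}$ denote the corresponding empirical mean, and put
$$\Gamma=\{0,\tfrac1m,\dots,1\},\qquad\delta=\frac3{\theta m}\ln\frac{kA(m+1)^2}\beta.$$
Note that $1/m\le\delta/6$. For $c\in\Gamma$, define a map of $[0,1]^k$ by
$$(T_cv)_i=\big(\min_a\hat P_{ia}\mathsf Ev-c\big)_+.$$
It is monotone and nonexpansive. Its iterates from zero increase to a fixed point $v^c$, which lies below every $v$ with $T_cv\le v$.

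Let $h_c=\mathsf Ev^c$. On $C_i$, let the controller $\mathrm k_c$ apply an input $u_a$ whose index minimizes $\hat P_{ia}h_c$. Finally, put
$$\gamma_c=\sup_{X_{in}}\phi(h_c),\qquad\bar c=(1+\theta)c+\omega+2\delta.$$

**Theorem 4.** *In this setting, each of the following holds with probability at least $1-\beta$.*

*(a) For every $c\in\Gamma$, the function $\phi(h_c)$ is a barrier certificate with constants $(\gamma_c,\bar c)$ for the system controlled by $\mathrm k_c$.*

*(b) If a fixed feedback $\mathrm k^*$ admits a certificate $B^*\in\mathcal F_\ell$ with constants $(\gamma^*,c^*)$, then*
$$\min_{c\in\Gamma}(\gamma_c+\bar cH)\le(1+\theta)^2(\gamma^*+c^*H)+4H(\omega+\delta).$$

*Proof.* (a) For $\tau\in[0,1]$, replace the $i$th coordinate of $T_c$ by the constant $\tau$. Let $v^{c,i,\tau}$ be the least fixed point of the modified map. It does not depend on the successors observed from $C_i$. Comparing iterates gives

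$$v^{c,i,\tau}\le v^{c,i,\tau'}\le v^{c,i,\tau}+(\tau'-\tau)\qquad\text{for }\tau\le\tau'.\tag{14}$$

We claim that $v':=v^{c,i,\tau}$ equals $v^c$ when $\tau=v^c_i$. Indeed, $v^c$ is then a fixed point of the modified map, so $v'\le v^c$. Consequently $(T_cv')_i\le v^c_i=v'_i$, while the other coordinates of $T_cv'$ and $v'$ agree. Thus $T_cv'\le v'$, which gives $v^c\le v'$.

Apply (6) conditionally on the data from the other state cells, and take a union bound over $i$, $a$ and $c,\tau\in\Gamma$. With probability at least $1-\beta$, all the functions $h=\mathsf Ev^{c,i,\tau}$ satisfy
$$\min_jMh(\zeta_{iaj})\le\hat P_{ia}h+\tfrac23\delta.$$

Fix $c$ and $x\in C_i$, and let $a$ be the index selected by $\mathrm k_c$. Round $v_i^c$ up to $\tau\in\Gamma$. The claim and (14) give $h_c\le h\le h_c+1/m$. The fixed-point equation gives $\hat P_{ia}h_c\le v_i^c+c\le h_c(x)+c$. Therefore $\min_jMh(\zeta_{iaj})\le h_c(x)+c+\delta$. By (8) and (4),
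$$P\phi(h_c)(x,u_a)\le P\phi(h)(x,u_a)\le\phi(h_c(x))+(1+\theta)(c+\delta)+\omega\le\phi(h_c(x))+\bar c.$$
The conditions on $X_{in}$ and $X_u$ hold by construction.

(b) Let $q_i=\min_a\max_jMB^*(\zeta_{iaj})$, and let $a(i)$ be a minimizer. Both are deterministic. For $x\in C_i$, apply (9) in the product cell containing $(x,\mathrm k^*(x))$. This gives $q_i\le B^*(x)+c^*+\omega$.

Put $v_i^*=\inf_{C_i}\phi(B^*)$ and $c_1=(1+\theta)c^*+\frac32\omega+\delta$. By (7) and (4), with probability at least $1-\beta$,
$$\hat P_{i,a(i)}\phi(B^*)\le\phi(q_i)+\delta\le v_i^*+c_1\qquad\text{for all }i.$$
Round $\min\{1,c_1\}$ up to $c\in\Gamma$. Since $\mathsf Ev^*\le\phi(B^*)$ by (2), we have $T_cv^*\le v^*$. Hence $h_c\le\phi(B^*)$ and $\gamma_c\le(1+\theta)^2\gamma^*$. Finally, $c\le c_1+\delta/6$ gives $\bar c\le(1+\theta)^2c^*+4(\omega+\delta)$. ∎

**Remark 2.** Take $\theta$ and $r$ from Algorithm 1, and a grid with $kA=O(r^{-n-n_u})$ cells. Then $m=O(\rho H\varepsilon^{-2}\ln\frac H{\varepsilon\beta})$ ensures $\delta\le\varepsilon/(15H)$. If $\gamma^*+c^*H\le\rho-\varepsilon$, we obtain a controller and a certificate proving risk at most $\rho$, with probability at least $1-2\beta$. The number of transitions is (13) with $n+n_u$ in place of $n$. With a single input, Theorem 4 returns an explicit certificate for verification.

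## 6 Barrier Certificates from a Fixed Template

We now drop Assumption 1 and require Lipschitz continuity only for the constraints of a template, as in [1].

**Assumption 3.** The template $\mathcal B$ is a convex subset of a $Q$-dimensional space of functions. Its members take values in $[0,R]$ on $X$, and $PB-B$ is $L_x$-Lipschitz for every $B\in\mathcal B$.

The bound $R$ is a mild addition. In [1] the certificate itself is also $L_x$-Lipschitz, and such a certificate with $\gamma\le1$ is at most $1+L_x\operatorname{diam}X$.

Use the data of Section 3, and write $\hat\sigma_i^2(B)=\hat P_i(B^2)-(\hat P_iB)^2$. Over $B\in\mathcal B$ and $\gamma,c\ge0$, impose the convex constraints

$$B\le\gamma\text{ on }X_{in},\qquad B\ge1\text{ on }X_u,\qquad\hat P_iB+\frac\theta{4R}\hat\sigma_i^2(B)\le\frac1m\sum_jB(x_{ij})+c\quad\text{for all }i.\tag{15}$$

**Theorem 5.** *Let Assumption 3 hold. Put $t=Q\ln(3m)+\ln(k/\beta)$ and $\delta=18Rt/(\theta m)$. Each of the following holds with probability at least $1-\beta$.*

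*(a) Every solution of (15) is a barrier certificate with constants $(\gamma,\ c+L_xr+\delta)$.*

*(b) If $B^*:X\to[0,R]$ is a fixed $L_x$-Lipschitz certificate with constants $(\gamma^*,c^*)$ and $R\phi(B^*/R)\in\mathcal B$, then (15) has a solution with*
$$\gamma+H(c+L_xr+\delta)\le(1+\theta)(\gamma^*+c^*H)+3H(L_xr+\delta).$$

*Proof.* Let $Z_1,\dots,Z_m\in[0,1]$ be independent, with empirical mean $\bar Z$ and empirical variance $\hat\sigma^2$. We first show that, for either fixed sign, with probability at least $1-e^{-t}$,

$$\pm(\bar Z-\mathbb E\bar Z)\le\frac\theta4\hat\sigma^2+\frac{16t}{\theta m}.\tag{16}$$

Put $a=\theta/8$ and $Y_j=\pm(Z_j-\mathbb E\bar Z)$, so that $\sum_j\mathbb EY_j=0$. Since $e^{z-z^2}\le1+z$ for $|z|\le\frac12$,
$$\mathbb E\exp\sum_j(aY_j-a^2Y_j^2)\le\prod_j(1+a\,\mathbb EY_j)\le1.$$
Markov's inequality gives $\bar Y\le a(\hat\sigma^2+\bar Y^2)+t/(am)$ with the stated probability. If $\bar Y\ge0$, then $a\bar Y^2\le\bar Y/2$ and (16) follows. If $\bar Y<0$, (16) is trivial.

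(a) By the volume bound, $\mathcal B/R$ contains a $1/m$-net in the supremum norm with at most $(3m)^Q$ elements. Apply (16), with the minus sign, to every net element and every cell. Moving to a function within $1/m$ changes each of the two means and the empirical variance by at most $1/m$. Since $3/m\le2t/(\theta m)$, we obtain
$$\frac1m\sum_jPB(x_{ij})\le\hat P_iB+\frac\theta{4R}\hat\sigma_i^2(B)+\delta\qquad\text{for all }B\in\mathcal B\text{ and all }i.$$
For a solution of (15), the average of $PB-B$ over the states $x_{ij}$ is thus at most $c+\delta$. Lipschitz continuity gives $PB-B\le c+\delta+L_xr$ throughout $C_i$.

(b) Put $h=B^*/R$ and $Z_j=h(y_{ij})$. We have $\hat P_i\phi(h)=\phi(\bar Z)-\theta\hat\sigma^2$ and $\hat\sigma_i^2(\phi(h))\le\frac94\hat\sigma^2$. Apply (16), with the plus sign, in every cell. Using (4),
$$\hat P_i\phi(h)+\tfrac\theta4\hat\sigma_i^2(\phi(h))\le\phi(\bar Z)-\tfrac7{16}\theta\hat\sigma^2\le\phi(\mathbb E\bar Z)+\frac{24t}{\theta m}.$$
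Moreover, $\mathbb E\bar Z\le h(x_{ij})+(c^*+L_xr)/R$ for each $j$. By (4), the function $B=R\phi(h)$ solves (15) with
$$\gamma=(1+\theta)\gamma^*,\qquad c=(1+\theta)(c^*+L_xr)+\tfrac43\delta.$$
These values satisfy the stated inequality. ∎

**Remark 3.** If $B^*$ is a polynomial of degree $d$, its transform has degree at most $2d$. Suppose that $\gamma^*+c^*H\le\rho-\varepsilon$. The choices $\theta=\varepsilon/(2\rho)$ and $L_xr,\delta\le\varepsilon/(12H)$ certify risk at most $\rho$. Up to logarithms, they require $O(RQ\rho H^{n+1}\varepsilon^{-n-2})$ transitions. These can be i.i.d., by the covering argument in Theorem 3. Thus, after doubling the degree, the exponent $n+1$ is available under the template-level Lipschitz hypothesis alone.

## 7 Lower Bounds on the Number of Samples

Suppose that $X_{in}$ contains a closed cube of side $s_0>0$ and that $d_0=\operatorname{dist}(X_{in},X_u)>0$. In case (I), suppose also that $L>1$ and $\ell\ge1/d_0$. Put

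$$\kappa=\frac{L-1}{\operatorname{diam}X}\ \text{ in case (I)},\qquad\kappa=L\sqrt{\frac\rho H}\ \text{ in case (II)},\qquad K=\Big\lceil\Big(\frac{s_0\kappa H}{4\varepsilon}\Big)^n\Big\rceil.$$

**Theorem 6.** *Under these conditions, let $\rho\le\frac14$, $0<\varepsilon\le\rho/2$ and $\beta\le\frac18$. Suppose that a possibly randomized test solves Problem 1, for all systems satisfying the given case of Assumption 1, from a non-adaptive dataset of $N$ transitions. Then*

$$N\ge\frac{K\rho H}{22\varepsilon^2}\ln\frac1{4\beta}.\tag{17}$$

*In case (I), one also has*

$$N\ge\frac{K\rho H}{22\varepsilon^2}\ln\frac K8.\tag{18}$$

*Proof.* Let $F(p)=1-(1-p)^H$. Define $p_0$ by $F(p_0)=\rho-\varepsilon$, and put $\Delta=2\varepsilon/H$. Then $\rho/(2H)\le p_0\le\frac14$ and $p_0+\Delta\le\frac12$. Wherever $F\le\rho$, we have $F'\ge H(1-F)\ge\frac34H$. Hence $F(p_0+\Delta)>\rho$.

A grid in the cube provides points $z_1,\dots,z_K\in X_{in}$ at mutual distances at least $2\Delta/\kappa$. Define
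$$p_j(x)=p_0+(\Delta-\kappa\|x-z_j\|)_+.$$
The sets $\{p_j>p_0\}$ are disjoint. Let $N_j$ be the number of sampled states in the $j$th set, so that $\sum_jN_j\le N$. The Kullback–Leibler and chi-square divergences between Bernoulli laws with parameters $p_0$ and $p_j(x)$ are, in either order, at most
$$\chi:=\frac{\Delta^2}{p_0(1-p_0)}\le\frac{11\varepsilon^2}{\rho H}.$$
Fix a point $x_u\in X_u$.

**Case (I).** For $j=0,\dots,K$, let system $j$ jump from $x$ to $x_u$ with probability $p_j(x)$, and stay at $x$ otherwise. Coupling the jumps through one uniform variable gives
$$\mathbb E\|f(x,w)-f(x',w)\|\le\|x-x'\|+\operatorname{diam}(X)\,|p_j(x)-p_j(x')|\le L\|x-x'\|.$$
Thus (I) holds. System $0$ has the barrier sequence
$$B_s(x)=1-(1-p_0)^s\min\{1,\operatorname{dist}(x,X_u)/d_0\},$$
which lies in $\mathcal F_\ell$ and has level $\rho-\varepsilon$. For $j\ge1$, system $j$ fails from $z_j$ with probability $F(p_0+\Delta)>\rho$.

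Let $\mathbb P_j$ be the law of the data under system $j$. The test accepts with probability at least $\frac12$ under $\mathbb P_0$, and at most $\beta$ under $\mathbb P_j$ for $j\ge1$. The chain rule and data processing give

$$\chi\,\mathbb EN_j\ge\operatorname{KL}(\mathbb P_0\,\|\,\mathbb P_j)\ge\tfrac12\ln\tfrac1{4\beta}.\tag{19}$$

Summing over $j$ proves (17).

For (18), let $J=\{j\ge1:N_j\le2N/K\}$, so that $|J|\ge K/2$. Put $W_j=d\mathbb P_j/d\mathbb P_0$ and $W=|J|^{-1}\sum_{j\in J}W_j$. Given the states, the $W_j$ depend on disjoint sets of successors. Under $\mathbb P_0$ they are conditionally independent, with mean one and second moment at most $(1+\chi)^{N_j}$. Therefore $W$ is a probability density and
$$\mathbb E_0(W-1)^2\le\frac2Ke^{2\chi N/K}.$$
Since $W\le\frac2K\sum_{j\ge1}W_j$, the test accepts with probability at most $2\beta\le\frac14$ under the law $W\,d\mathbb P_0$. That law is thus at total variation distance at least $\frac14$ from $\mathbb P_0$. This forces $\mathbb E_0(W-1)^2\ge\frac14$, so $e^{2\chi N/K}\ge K/8$, which implies (18).

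**Case (II).** The law of the states does not depend on the system, so we may fix $j$ with $\mathbb EN_j\le N/K$. Consider two systems that jump from $x$ to $x_u$ with probability $p(x)$, and to $z_j$ otherwise. The first has $p=p_0$ and risk $\rho-\varepsilon$. The second has $p=p_j$ and risk greater than $\rho$. Both satisfy (II), because
$$\mathsf d^2(P(x,\cdot),P(x',\cdot))\le\Big(\frac1{4p_0}+\frac12\Big)(p(x)-p(x'))^2\le\frac H\rho\kappa^2\|x-x'\|^2=L^2\|x-x'\|^2.$$
Inequality (19) applies to this pair and gives (17). ∎

**Corollary 1.** *Fix the sets, $L$, $\ell$ and $a_0$ as in Theorems 3 and 6. For $\rho\le\frac14$, $\varepsilon\le\rho/2$ and $\beta\le\frac18$, the least number of non-adaptive transitions that solves Problem 1 in case (I) is*
$$\Theta\Big(\frac{\rho H^{n+1}}{\varepsilon^{n+2}}\ln\frac H{\varepsilon\beta}\Big).$$
*In case (II), it lies between constant multiples of $(\rho H/\varepsilon^2)^{n/2+1}\ln\frac1\beta$ and $(\rho H/\varepsilon^2)^{n/2+1}\ln\frac H{\varepsilon\beta}$.*

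*Proof.* Combine (13), (17) and (18). We have $\ln\frac1{4\beta}\ge\frac13\ln\frac1\beta\ge\ln2$. In case (I), $K$ is at least a constant multiple of $(H/\varepsilon)^n$, so the larger of the two logarithms in Theorem 6 is at least a constant multiple of $\ln\frac H{\varepsilon\beta}$. ∎

## 8 Conclusion

A concave change of the barrier certificate lowers the horizon exponent of data-driven safety verification from $n+2$ to $n+1$ for Wasserstein-Lipschitz transition laws, and to $n/2+1$ for Hellinger-Lipschitz ones. Under the conditions of Section 7, neither exponent can be improved with non-adaptive data. The same device gives controllers with valid certificates and applies to fixed polynomial templates.

A logarithmic gap remains in the Hellinger case, and we have not proved lower bounds in the input dimension. The lower bounds are worst-case statements over the two classes, so narrower models, such as those with Gaussian noise, may need fewer samples.
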